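# The Value of Looking Back in Human–AI Hypothesis Testing: Idle Reserves and Tapered Escalation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ham, Zhao, Jasin, and Yang (2026) determine the first-order cost of testing a population proportion with a prepaid pool of items, an AI judge, and selective human verification. Their policy returns to an earlier item only on an event of vanishing probability. We ask what the test costs when returning is impossible. The leading constant can change, and we determine it exactly. A valid one-pass policy must keep enough unopened items to finish the test from its current evidence. This reserve is governed by Rényi divergences, and it shifts each kink of the usual cost curve by an explicit amount. A policy that tapers its verification over time attains the resulting bound and is valid in finite samples. Stationary sensing rules are strictly suboptimal whenever the pool is too small for the cheapest rule. Losing recall at most doubles the cost, and the factor 2 is sharp. For close hypotheses and equal error targets, the sharp factor is 4/3. The same formula gives the optimal expected cost of binary controlled sensing under a hard deadline, for any finite menu of finite-outcome experiments.

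## 1. Introduction

AI judges often score material that does not last. An unrecorded call can be passed to a human reviewer only while it is in progress. A clinical note may have to be deleted after screening. The sandbox in which a coding agent ran is destroyed when the run ends. In each case the auditor keeps the score and loses the item.

Ham et al. (2026) study the cheapest valid test of $p=p_0$ against $p=p_1$ when a pool of items is bought in advance and each item can be scored by an AI, labeled by a human, or both. Their model permits queries in any order. Their first-order optimal policy, SCALE, hardly uses this freedom. It makes one pass through the pool, and it goes back only in a fallback whose probability tends to zero. This suggests that access to old items is a technical convenience, and it leads to our question: *What does a valid human–AI test cost if it can never look back?*

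The suggestion is false. The error probabilities are exponentially small in the pool size, so rare paths determine whether a test is valid. With recall, a test can rely on cheap AI reports and obtain the missing labels if the evidence turns. Without recall, each unverified item destroys information permanently. The test must replace that information in advance, by buying spare items or by verifying more at the start.

**Contributions and main results.** First, we prove a lower bound for one-pass policies (Theorem 1). With recall, the cost of gathering evidence $T$ from $N$ items has the form
$$\kappa T+\sum_i w_i(\tau_iT-N)^+,$$
where $\tau_i$ is the number of items that the $i$th efficient sensing rule consumes per unit of evidence. Without recall, $\tau_iT$ is replaced by
$$\max_{0\le x\le T}\{\tau_i x+\text{the fixed sample size needed to finish from evidence }x\}.$$
The bound persists to first order if the policy can retain a sublinear number of items.

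Second, we attain the bound with a policy that is valid in finite samples (Theorems 2 and 3). It moves through the efficient rules from most informative to most economical. This change over time is necessary (Proposition 1). The argument also solves binary controlled sensing with costs and a hard deadline, to first order (Theorem 4).

Third, we price recall. A Rényi threshold determines when it has first-order value (Proposition 2). Its loss costs at most a factor of 2, or 4/3 for close hypotheses with equal error targets, and both constants are sharp (Theorem 5).

**Relation to existing approaches.** From Chernoff (1959) and Ham et al. we take the idea of choosing the sensing rule by the sign of the log-likelihood ratio. From Ham et al. we also take the architecture of a buffered main stage with a fallback. The new ingredient is a constraint on the whole path of the evidence, which Kullback–Leibler (KL) accounting at the stopping time does not detect.

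**Organization of the paper.** Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 give the lower bound and the matching policy. Section 6 evaluates recall, and Section 7 concludes. All proofs are in the e-companion after the references.

## 2. Literature Review

### 2.1. Inference with AI Judgments and Human Labels

Prediction-powered and active inference use machine predictions to save human labels (Angelopoulos et al. 2023, Zrnic and Candès 2024). Recent sequential versions include Gao et al. (2026) and Zhou et al. (2026). The closest work is Ham et al. (2026), whose model combines a prepaid pool, priced queries, and two error constraints. We keep that model and restrict only the access to past items.

### 2.2. Controlled Sensing with Costs

Without a deadline, first-order optimal tests use one fixed distribution over experiments for each hypothesis (Chernoff 1959). This remains true with unequal costs (Nitinawarat and Veeravalli 2015, Vershinin et al. 2025). Li et al. (2026) obtain a similar conclusion for several language models with a convex waiting penalty. We show that a hard deadline proportional to the logarithmic error targets destroys this structure.

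### 2.3. Testing with a Maximum Sample Size

The fixed-sample tradeoff between the two error exponents is classical (Chernoff 1952, Hoeffding 1965, Blahut 1974). Adaptive choice of experiments does not improve it (Hayashi 2009; see also Nitinawarat et al. 2013). Our Lemma 1 is a finite-sample form of these known facts.

Zhang et al. (2016) add the expected stopping time under the alternative to this tradeoff, for a single experiment. Li et al. (2016) treat finite-horizon sensor selection with usage constraints by dynamic programming. To our knowledge, the joint first-order tradeoff among deadline, errors, and expected cost has not been determined when there is a choice of experiments.

## 3. Model Setup

The pairs $(X_i,R_i)$ are i.i.d. Under $H_h$, the label $X_i$ is Bernoulli$(p_h)$, where $0<p_0<p_1<1$. Given $X_i=x$, the report $R_i$ has a known, strictly positive mass function $f_x$ on a finite set $\mathcal R$.

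A policy buys $N$ items in advance at price $c_{\rm data}>0$ each. It can reveal $R_i$ at cost $c_{\rm AI}>0$ and $X_i$ at cost $c_{\rm H}>0$. Let $C_{\rm sense}$ be its total query cost. The policy may be adaptive and randomized. It is *feasible* if its type-I and type-II errors are at most $\alpha$ and $\beta$.

### 3.1. Retention and Optimal Cost

**Definition 1 (Retention).** A policy with retention $M$ proceeds in rounds $t=1,\dots,N$. In round $t$ it may query item $t$ and the items retained from round $t-1$. It then retains at most $M$ of these items, and the others become inaccessible. It remembers all observations. A policy with $M=0$ is *one-pass*.

Stopping early means making no further queries. Let $C_M^*$ be the infimum of $c_{\rm data}N+\max_h\mathbb E_hC_{\rm sense}$ over feasible policies with retention $M$. Items can be numbered in the order of their first query, so $C^*_\infty$ is the optimal cost of Ham et al.

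Write
$$T_1=a=\log(1/\alpha),\qquad T_0=b=\log(1/\beta),\qquad L=\max\{a,b\}.$$

**Assumption 1 (Balanced errors).** $L\to\infty$, and $\min\{a,b\}/L$ is bounded away from zero.

Implicit constants depend on the model primitives, on this bound, and on the constant $K$ in any condition $N\le KL$.

### 3.2. Plans and Their Cost Curve

A *plan* is a deterministic way to process one item. It may skip the item, query a human, query a human and then the AI, or query the AI and escalate exactly when $R\in E$ for a given $E\subseteq\mathcal R$.

For plan $j$, let $P_h^j$ be the law of its outcome and $c_h^j$ its expected cost under $H_h$. Put $\mu_h^j=D(P_h^j\Vert P_{1-h}^j)$. Its log-likelihood ratio $\ell_j=\log(P_1^j/P_0^j)$ satisfies
$$|\ell_j|\le B:=\max\left\{\log\frac{p_1}{p_0},\ \log\frac{1-p_0}{1-p_1}\right\}.$$
A plan is *informative* if $P_0^j\ne P_1^j$. We write $J_h$ and $I_h$ for the values of $\mu_h^j$ under the human-only and AI-only plans.

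Randomized escalation is a mixture of plans. The sensing program of Ham et al. can therefore be written as
$$\Gamma_h(T,N)=\min\Big\{\sum_jn_jc_h^j:\ \sum_jn_j\mu_h^j\ge T,\ \sum_jn_j\le N,\ n_j\ge0\Big\}.$$
The epigraph of $\varphi_h(\tau):=\Gamma_h(1,\tau)$ is $\mathbb R_+^2$ plus the convex hull of the points $(1/\mu_h^j,\ c_h^j/\mu_h^j)$ of the informative plans. Choose a plan for each vertex, and call these the *efficient plans*. Number them by their first coordinates $\tau_{h,1}<\dots<\tau_{h,q}$, where $q=q_h$.

Plan 1 is the most informative per item, and $\tau_{h,1}=1/J_h$. Plan $q$ is the cheapest per unit of evidence, at price $\kappa_h$. For some weights $w_{h,i}>0$,
$$\varphi_h(\tau)=\kappa_h+\sum_{i=2}^{q}w_{h,i}(\tau_{h,i}-\tau)^+,\qquad \tau\ge\tau_{h,1}.\tag{1}$$
Consequently, for $N\ge\tau_{h,1}T$,
$$\Gamma_h(T,N)=\kappa_hT+\sum_{i=2}^qw_{h,i}(\tau_{h,i}T-N)^+.\tag{2}$$
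Moreover, every plan satisfies
$$c_h^j\ge\kappa_h\mu_h^j+\sum_{i=2}^qw_{h,i}(\tau_{h,i}\mu_h^j-1)^+.\tag{3}$$

## 4. Lower Bound on the Optimal Cost

### 4.1. The Number of Items Needed to Finish

Define
$$\psi_j(s)=-\log\sum_yP_1^j(y)^sP_0^j(y)^{1-s},\qquad \psi=\max_j\psi_j.$$
By data processing, the human-only plan attains the maximum. For $u,v\ge0$, let
$$V(u,v)=\inf_{0<s<1}\frac{(1-s)u+sv}{\psi(s)}.\tag{4}$$
This function is nondecreasing, concave, continuous, and positively homogeneous.

Each $\psi_j$ is concave and vanishes at 0 and 1, where its slopes are $\mu_0^j$ and $-\mu_1^j$. Hence, for $x\ge0$,
$$V(u+x,v)\ge V(u,v)+\tau_{1,1}x,\qquad V(u,v+x)\ge V(u,v)+\tau_{0,1}x.\tag{5}$$
Also $V(u,0)=\tau_{1,1}u$ and $V(0,v)=\tau_{0,1}v$.

**Lemma 1 (Fixed-sample benchmark).** *Let $u,v\ge0$, and let $n\ge0$ be an integer.*

*(i) If $n>V(u,v)$, then for some plan $j$ the following test has errors at most $(e^{-u},e^{-v})$: apply $j$ to $n$ items, and reject when their total log-likelihood ratio is at least $u-v$.*

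*(ii) If $n\le V(u,v)$, the errors $(\alpha',\beta')$ of any policy on $n$ items satisfy*
$$e^u\alpha'+e^v\beta'\ge\tfrac12e^{-2B\sqrt n}.$$

Abbreviate $V^*=V(a,b)$, and define, with $N$ real,
$$\mathrm{LB}=\min_{N\ge V^*}\Big\{c_{\rm data}N+\max_h\Gamma_h(T_h,N)\Big\}.$$
Theorems 2 and 4 of Ham et al. give $C_\infty^*=(1+o(1))\mathrm{LB}=\Theta(L)$. Their version of the bound uses targets $T_h+o(1)$ and the exact Neyman–Pearson sample size, which is $V^*+O(\sqrt L)$ by Lemma 1. By homogeneity and monotonicity, the two versions agree to first order.

### 4.2. The Reserve

For $0\le x\le T_h$, put
$$V_1(x)=V(a-x,b),\qquad V_0(x)=V(a,b-x).$$
Evidence $x$ in favor of $H_1$ relaxes the remaining type-I requirement by the factor $e^x$. It does not relax the type-II requirement. Thus $V_1(x)$ is the number of fresh items needed to finish from that evidence.

Let $S_t$ be the log-likelihood ratio after round $t$. Under $H_h$, let $\sigma_x$ be the first $t\ge0$ with $(2h-1)S_t\ge x$, or $N$ if there is no such time.

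**Lemma 2 (Reserve).** *Consider a feasible policy with retention $M$ and pool $N\ge2$. Set*
$$\delta=2B\sqrt N+2B(M+1)+\log(4N),\qquad \theta=1-\delta/\min\{a,b\}.$$
*If $\theta>0$, then for $h\in\{0,1\}$ and $0\le x\le T_h$,*
$$\mathbb P_h\big(N-\sigma_{\theta x}\le\theta V_h(x)\big)\le1/N.$$

The reserve does not vanish as the evidence approaches its target. Under $H_1$, a one-pass policy reaches evidence $(1-o(1))a$ with at least $(1-o(1))b/J_0$ items still unopened, with high probability.

### 4.3. The Cost Bound

A plan that consumes $\tau$ items per unit of evidence respects the reserve along its mean path exactly when the pool is at least
$$N_h(\tau)=\max_{0\le x\le T_h}\{\tau x+V_h(x)\}.\tag{6}$$
Taking $x=T_h$ shows that $N_h(\tau)>\tau T_h$. Define the one-pass counterparts of (2) and $\mathrm{LB}$:
$$\Gamma_h^{\rm op}(N)=\kappa_hT_h+\sum_{i=2}^qw_{h,i}\big(N_h(\tau_{h,i})-N\big)^+,\tag{7}$$
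$$\mathrm{LB}^{\rm op}=\min_{N\ge V^*}\Big\{c_{\rm data}N+\max_h\Gamma_h^{\rm op}(N)\Big\}.\tag{8}$$

**Theorem 1 (Limited-retention lower bound).** *Under Assumption 1, every feasible policy with retention $M$ and pool $N\le KL$ satisfies*
$$N\ge V^*-O(\sqrt L+M),\qquad \mathbb E_hC_{\rm sense}\ge\Gamma_h^{\rm op}(N)-O(\sqrt L+M)\quad(h=0,1).$$
*Consequently, $C_M^*\ge\mathrm{LB}^{\rm op}-O(\sqrt L+M)$.*

## 5. A Sequential Tapering Policy

### 5.1. High-Level Description

The policy has one schedule of plans for each hypothesis, and it follows the schedule that the current evidence favors. Each schedule starts with informative plans, which build a surplus over the reserve. It then spends that surplus on cheaper plans. If one more item could breach the reserve, the policy finishes with a fixed-sample test on the unopened items.

### 5.2. Policy Construction

**Schedules.** Fix a nominal pool size $\bar N\ge V^*$ and a direction $h$. We omit $h$ from $\tau_i$ and from the switching levels $y_i$. Let $G_h(\tau)=(N_h(\tau)-\bar N)^+$, and set
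$$y_0=0,\qquad y_i=\frac{G_h(\tau_{i+1})-G_h(\tau_i)}{\tau_{i+1}-\tau_i}\quad(1\le i<q),\qquad y_q=T_h.\tag{9}$$
Efficient plan $i$ is assigned the evidence between $y_{i-1}$ and $y_i$. The nominal number of items needed to reach evidence $x$ is $n_h(x)$, the continuous function with $n_h(0)=0$ and slope $\tau_i$ on $[y_{i-1},y_i]$.

**Lemma 3 (Nominal schedule).** *The levels $y_i$ are nondecreasing. Moreover,*
$$n_h(x)+V_h(x)\le\bar N\quad(0\le x\le T_h),\qquad \sum_{i=1}^q(y_i-y_{i-1})\varphi_h(\tau_i)=\Gamma_h^{\rm op}(\bar N).$$

Choose a buffer $\Delta\ge\log2$, and put
$$\lambda=1+\Delta/\min\{a,b\},\qquad N=\lceil\lambda\bar N\rceil+2.$$
Let $j_h(t)$ be efficient plan $i$ when $\lambda n_h(y_{i-1})<t\le\lambda n_h(y_i)$, and plan $q$ when $t>\lambda n_h(T_h)$.

**Main stage and fallback.** Define the remaining requirements
$$u(S)=a+\log2-S^+,\qquad v(S)=b+\log2-(-S)^+.$$

**Algorithm 1.** Buy $N$ items and set $S_0=0$. For $t=0,1,\dots$, write $u=u(S_t)$ and $v=v(S_t)$, and proceed as follows.

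1. If $u\le0$, reject. If $v\le0$, accept.
2. Otherwise, if $N-t-1\le V(u+B,v+B)$, apply the test of Lemma 1(i), with parameters $(u,v)$, to the $N-t$ unopened items. Return its decision.
3. Otherwise, process item $t+1$ with plan $j_1(t+1)$ if $S_t\ge0$, and with $j_0(t+1)$ if $S_t<0$. Add its log-likelihood ratio to obtain $S_{t+1}$.

**Theorem 2 (Feasibility).** *Algorithm 1 is one-pass. It is feasible for any schedules and any $N>V(a+\log2,b+\log2)$, including the choice above.*

### 5.3. Asymptotic Analysis

**Theorem 3 (First-order optimality).** *Suppose Assumption 1 holds and $V^*\le\bar N\le KL$. Take $\Delta=K'\sqrt{L\log L}$ for a sufficiently large constant $K'$. Then Algorithm 1 satisfies*
$$N\le\bar N+O(\Delta),\qquad \mathbb E_hC_{\rm sense}\le\Gamma_h^{\rm op}(\bar N)+O(\Delta)\quad(h=0,1).$$
*Consequently,*
$$C_M^*=\mathrm{LB}^{\rm op}+O\big(\sqrt{L\log L}+M\big).$$

In particular, retaining $o(L)$ items has no first-order value.

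Chernoff's rule and the main stage of SCALE keep the mix of plans fixed once the evidence has a clear direction. To formalize this, call a sequence of one-pass policies *stationary under $H_h$* if there is a distribution $\omega$ on plans with the following property. For every plan $j$ and every $\xi\in(0,1)$, the expected number of uses of $j$ up to time $\sigma_{\xi T_h}$ is $\omega_j\mathbb E_h\sigma_{\xi T_h}+o(L)$.

**Proposition 1 (Stationary rules are suboptimal).** *Fix $a/b$ and $\varepsilon>0$. If $V^*\le N\le(1-\varepsilon)N_h(\tau_{h,q})$, then every feasible sequence that is stationary under $H_h$ satisfies*
$$\mathbb E_hC_{\rm sense}\ge\Gamma_h^{\rm op}(N)+\Omega(L).$$

In this range, giving a stationary rule a different fallback cannot make it optimal.

### 5.4. General Experiments with a Deadline

Replace the plans by any finite menu of experiments, at least one of them informative. Each experiment has finitely many outcomes, a common support under the two hypotheses, and a nonnegative cost that may depend on the outcome. Define (1), (4), (6), and (7) from this menu. No experiment needs to dominate the others.

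**Theorem 4 (Controlled sensing with a deadline).** *Suppose Assumption 1 holds, fix $\varepsilon>0$, and consider tests that perform at most $N$ experiments on every path.*

*(i) If $N\le(1-\varepsilon)V^*$, no test is feasible for large $L$.*

*(ii) If $(1+\varepsilon)V^*\le N\le KL$, the least expected cost under $H_h$ is $\Gamma_h^{\rm op}(N)+O(\sqrt{L\log L})$. One test attains this under both hypotheses.*

Formula (7) covers all deadlines between Hayashi's fixed-length limit and the point at which Chernoff's unconstrained cost $\kappa_hT_h$ becomes attainable.

## 6. The Value of Recall

We return to the human–AI model. By Theorem 3,
$$C_0^*/C_\infty^*=(1+o(1))\,\mathrm{LB}^{\rm op}/\mathrm{LB}.$$

### 6.1. When Recall Matters

Let $s^*$ be the minimizer in (4) at $(a,b)$, and put
$$D_1^*=\frac{\psi(s^*)}{1-s^*},\qquad D_0^*=\frac{\psi(s^*)}{s^*}.$$
These are Rényi divergences between the two label laws, of orders $s^*$ and $1-s^*$. They are to be compared with $1/\tau_{h,q}$, the KL information per item of the cheapest efficient plan.

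**Proposition 2 (Rényi threshold).**

*(i) If $1/\tau_{h,q}\ge D_h^*$ for both $h$, then $\mathrm{LB}^{\rm op}=\mathrm{LB}$.*

*(ii) If $1/\tau_{h,q}<D_h^*$ for an $h$ that maximizes $\kappa_hT_h$, then $\mathrm{LB}^{\rm op}>\mathrm{LB}$.*

For close hypotheses and $\alpha=\beta$, we have $D_h^*\sim J_h/2$ (see Section EC.3). Recall then matters when the cheapest plan extracts less than half of the information in a label.

### 6.2. How Much Recall Matters

**Theorem 5 (Sharp price of losing recall).**

*(i) In every instance, $\mathrm{LB}\le\mathrm{LB}^{\rm op}\le2\,\mathrm{LB}$.*

*(ii) The supremum of $\mathrm{LB}^{\rm op}/\mathrm{LB}$ over all instances is 2, even with $\alpha=\beta$.*

*(iii) Fix $p_0$ and let $\alpha=\beta$. As $p_1\downarrow p_0$, the supremum of $\mathrm{LB}^{\rm op}/\mathrm{LB}$ over all judges and all costs converges to $4/3$.*

To see where $4/3$ comes from, suppose that humans are very expensive and that a report carries a fraction $\rho\le1/2$ of a label's information. In units of $L/J_1$, the pool needed for close hypotheses is $\max\{4,1/\rho\}$ with recall and $1/(\rho(1-\rho))$ without it. The ratio is largest at $\rho=1/4$.

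### 6.3. Numerical Illustration

The table evaluates the two bounds on the instance of Ham et al. Here $p_0=0.1$, $p_1=0.2$, the sensitivity and specificity are $0.8$, $c_{\rm data}=c_{\rm AI}=1$, and $\alpha=\beta$. The entries are leading coefficients of $L$ computed from the formulas, not simulated costs.

| $c_{\rm H}$ | Pool with recall | $\mathrm{LB}$ | One-pass pool | $\mathrm{LB}^{\rm op}$ |
|---|---|---|---|---|
| 2 | 98.8 | 152.4 | 98.8 | 152.4 |
| 5 | 98.8 | 180.0 | 98.8 | 180.0 |
| 10 | 98.8 | 217.6 | 98.8 | 221.4 |
| 20 or 50 | 116.5 | 232.9 | 145.7 | 262.2 |

Both substitutes for recall appear. At $c_{\rm H}=10$, the policy verifies early. Under $H_0$ it escalates positive reports for about the first 58% of the evidence and then uses the AI alone. At $c_{\rm H}=20$ or $50$, it buys 25% more items, and the total cost rises by 12.6%.

## 7. Conclusion

The option to revisit an item can have first-order value even when it is almost never exercised. Without it, a test must hold a reserve throughout its run. Formula (8) gives the resulting cost, and tapered verification attains it.

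We have determined the leading constant for sublinear retention, while Ham et al. determine it for unlimited retention. For retention proportional to $L$ we have only bounds. In that regime the choice of which unverified items to keep becomes part of the design, and the exact constant remains open.

# E-Companion

Throughout, $\mathcal F_t$ is generated by the policy's random seed and its observations through round $t$. Arguments written for $h=1$ apply to $h=0$ after exchanging the hypotheses. We drop the index $h$ from $\kappa$, $w_i$, and $\tau_i$ when it is fixed.

## EC.1. Additional Materials for Section 4

### EC.1.1. Proof of Lemma 1

(i) Choose $s$ and $j$ with $n\psi_j(s)\ge(1-s)u+sv$. Let $Z$ be the total log-likelihood ratio. Markov's inequality gives
$$\mathbb P_0(Z\ge u-v)\le e^{-s(u-v)-n\psi_j(s)}\le e^{-u},$$
$$\mathbb P_1(Z<u-v)\le e^{(1-s)(u-v)-n\psi_j(s)}\le e^{-v}.$$

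(ii) Reports can be simulated from labels. A policy with any retention can therefore be simulated by a one-pass policy that reveals every label. The claim is linear in $(\alpha',\beta')$, so we may also condition on the seed. It thus suffices to consider deterministic one-pass policies. If $n=0$, then $\alpha'+\beta'=1$ and the claim holds. Assume $n\ge1$.

For each plan $j$, the function $F(s)=n\psi_j(s)-(1-s)u-sv$ is nonpositive on $[0,1]$. Let $s$ maximize it, so that $sF'(s)\ge0\ge(1-s)F'(s)$. Define $Q^j\propto(P_1^j)^s(P_0^j)^{1-s}$. Then
$$D(Q^j\Vert P_0^j)=\psi_j(s)-s\psi_j'(s),\qquad D(Q^j\Vert P_1^j)=\psi_j(s)+(1-s)\psi_j'(s).$$
It follows that
$$nD(Q^j\Vert P_0^j)-u=F(s)-sF'(s)\le0,$$
$$nD(Q^j\Vert P_1^j)-v=F(s)+(1-s)F'(s)\le0.$$

Let $\mathbb Q$ be the transcript law when each use of plan $j$ has outcome law $Q^j$. Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P_0)$ is a sum of $n$ increments. Their conditional means are at most $u/n$, and their conditional variances are at most $B^2$. By Chebyshev's inequality for the martingale part, the sum exceeds $u+2B\sqrt n$ with probability at most $1/4$. The same holds with $\mathbb P_1$ and $v$.

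Hence, on a set of transcripts of $\mathbb Q$-probability at least $1/2$, both $e^u\mathbb P_0$ and $e^v\mathbb P_1$ dominate $e^{-2B\sqrt n}\mathbb Q$. Splitting this set according to the decision proves the claim. ∎

### EC.1.2. Proof of Lemma 2

Let $h=1$ and $\sigma=\sigma_{\theta x}$. After round $\sigma$, reveal the labels and reports of all retained items. Let $\mathcal G$ be the resulting sigma-field and $\tilde S$ its log-likelihood ratio.

A log-likelihood ratio is a sum of one term per item, and each term lies in $[-B,B]$. Round $\sigma$ and the revelation together affect at most $M+1$ items. Either $\sigma=0$ or $S_{\sigma-1}<\theta x$. In both cases,
$$\tilde S\le\theta x+2B(M+1).$$

Given $\mathcal G$, the continuation is a policy on $N-\sigma$ fresh items, because all queries to retained items have known answers. Let $\alpha'$ and $\beta'$ be its errors, which are $\mathcal G$-measurable. Feasibility gives $\mathbb E_1\beta'\le\beta$ and
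$$\mathbb E_1\alpha'=\mathbb E_0[e^{\tilde S}\alpha']\le e^{\theta x+2B(M+1)}\alpha.$$

On the event $A=\{N-\sigma\le\theta V_1(x)\}$, Lemma 1(ii) applies with $(u,v)=(\theta(a-x),\theta b)$. Taking expectations under $H_1$ yields
$$\tfrac12e^{-2B\sqrt N}\mathbb P_1(A)\le e^{\theta a+2B(M+1)}\alpha+e^{\theta b}\beta\le2e^{2B(M+1)-\delta}.$$
By the definition of $\delta$, this says that $\mathbb P_1(A)\le1/N$. ∎

### EC.1.3. Proof of Theorem 1

We have $\delta=O(\sqrt L+M)$. If $\theta\le0$, then $\delta=\Omega(L)$ and the claims are trivial. Assume $\theta>0$. Since $1-\beta\le e^{BN}\alpha$, we have $N\ge2$ for large $L$. Take $h=1$.

*Step 1: time and evidence at each level.* Lemma 2 with $x=0$ gives $N>\theta V^*$, which is the first claim.

For general $x$, with probability at least $1-1/N>0$ we have $\sigma_{\theta x}<N-\theta V_1(x)$, and therefore $S_{\sigma_{\theta x}}\ge\theta x$. In particular, $\theta V_1(x)<N$ and $\theta x\le BN$. On the exceptional event, use $\sigma_{\theta x}\le N$ and $S_{\sigma_{\theta x}}\ge-BN$. This gives
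$$\mathbb E_1\sigma_{\theta x}\le N-\theta V_1(x)+1,\qquad \mathbb E_1S_{\sigma_{\theta x}}\ge\theta x-2B.\tag{EC.1}$$

*Step 2: cost of one item.* Let $c_t$ be the total cost ever spent on item $t$. Let $\iota_t$ be the sum, over queries on that item, of the conditional KL divergence of the answer given the past. Put $m_t=\mathbb E_1[\iota_t\mid\mathcal F_{t-1}]$.

The pair $(\mathbb E_1[c_t\mid\mathcal F_{t-1}],m_t)$ is a convex combination of the pairs $(c_1^j,\mu_1^j)$. This is immediate for $M=0$.

For $M>0$, condition on $\mathcal F_{t-1}$. Whether item $t$ is queried, and by whom first, is independent of $(X_t,R_t)$. Given an AI query first and report $r$, let $\eta(r)$ be the probability of eventual escalation. The cost and the conditional KL divergence of an escalation depend only on $r$. The expected cost and information are therefore those of a random escalation set $E$ with $\mathbb P(r\in E)=\eta(r)$.

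By (3) and Jensen's inequality,
$$\mathbb E_1[c_t\mid\mathcal F_{t-1}]\ge\kappa m_t+\sum_iw_i(\tau_im_t-1)^+.\tag{EC.2}$$
Now let $\sigma\le N$ be a stopping time. By the KL chain rule, $\mathbb E_1S_\sigma$ is the expected sum of the conditional divergences of the queries made through round $\sigma$. These are nonnegative, and they concern only items $t\le\sigma$. Since $\{t\le\sigma\}\in\mathcal F_{t-1}$,
$$\mathbb E_1S_\sigma\le\mathbb E_1\sum_{t\le\sigma}\iota_t=\mathbb E_1\sum_{t\le\sigma}m_t.\tag{EC.3}$$

*Step 3: one stopping time for each kink.* Let $x_i$ attain $N_1(\tau_i)$ in (6), and put $\sigma=\sigma_{\theta x_i}$. By (EC.3) and (EC.1),
$$\mathbb E_1\sum_{t\le N}(\tau_im_t-1)^+\ge\big(\tau_i\mathbb E_1S_\sigma-\mathbb E_1\sigma\big)^+\ge\big(\theta N_1(\tau_i)-N\big)^+-O(1).$$
Using $\sigma_{\theta a}$ in the same way gives $\mathbb E_1\sum_tm_t\ge\theta a-2B$. Sum (EC.2) over $t$ and use $(1-\theta)L=O(\delta)$. This proves the bound on $\mathbb E_1C_{\rm sense}$.

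Finally, $\mathrm{LB}^{\rm op}=O(L)$. For large $K$, a policy with $N>KL$ therefore costs more than $\mathrm{LB}^{\rm op}$. For any other policy, evaluate (8) at $\max\{N,V^*\}\le N+O(\delta)$, and use that $\Gamma_h^{\rm op}$ is nonincreasing. ∎

## EC.2. Additional Materials for Section 5

### EC.2.1. Proof of Lemma 3

The function $G_h$ is a maximum of affine functions with slopes in $[0,T_h]$. Its successive chord slopes are therefore nondecreasing and lie in $[0,T_h]$.

By (5), $N_h(\tau_1)=V^*$, so $G_h(\tau_1)=0$. Summation by parts gives
$$\sum_{k<i}(y_k-y_{k-1})(\tau_i-\tau_k)=\sum_{k<i}y_k(\tau_{k+1}-\tau_k)=G_h(\tau_i),\tag{EC.4}$$
where the sums start at $k=1$. For $x\in[y_{i-1},y_i]$, it follows that
$$n_h(x)=\tau_ix-G_h(\tau_i)\le\tau_ix-N_h(\tau_i)+\bar N\le\bar N-V_h(x).$$
Substituting (1) into $\sum_k(y_k-y_{k-1})\varphi_h(\tau_k)$ and using (EC.4) gives $\kappa T_h+\sum_iw_iG_h(\tau_i)$. This equals $\Gamma_h^{\rm op}(\bar N)$. ∎

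### EC.2.2. Proof of Theorem 2

Whenever the algorithm reaches step 2, we have $N-t>V(u(S_t),v(S_t))$. At $t=0$ this is the hypothesis. At later times it follows from the previous check, because one item changes $u$ and $v$ by at most $B$. Lemma 1(i) therefore applies whenever the fallback is called.

Step 3 requires $N-t-1>0$, so the main stage ends at a stopping time $\sigma<N$.

Under $H_0$, the conditional probability of rejection given $\mathcal F_\sigma$ is at most $e^{-u(S_\sigma)}$. For the fallback this is Lemma 1(i). For immediate rejection the bound is at least one, and for immediate acceptance the probability is zero. Optional stopping now gives
$$\mathbb P_0(\text{reject})\le\frac\alpha2\,\mathbb E_0e^{S_\sigma^+}\le\frac\alpha2\big(1+\mathbb E_0e^{S_\sigma}\big)=\alpha.$$
The type-II bound is symmetric.

For the pool chosen in Section 5.2, $N>V(\lambda a,\lambda b)\ge V(a+\log2,b+\log2)$. ∎

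### EC.2.3. Proof of Theorem 3

The bound on $N$ is immediate. Work under $H_1$. Consider the process that executes step 3 on all $N$ items and ignores steps 1 and 2. It agrees with the algorithm until the main stage ends.

*Step 1: the evidence follows the schedule.* Let $A_t$ be the sum of $\mu_1^j$ over the plans used through item $t$, and put $\zeta=B\sqrt{2N\log(2N)}$. By the maximal Azuma–Hoeffding inequality, the event
$$\mathcal E=\Big\{\max_{t\le N}|S_t-A_t|\le\zeta\Big\}$$
has probability at least $1-1/N$.

Let $\mu_{\min}>0$ be the least value of $\mu_1^j$ among informative plans. On $\mathcal E$ we have $S_t\ge\mu_{\min}t-\zeta$. Hence at most $\zeta/\mu_{\min}+1$ items follow the schedule for $H_0$.

For real $r>0$, put $\mu(r)=\mu_1^{j_1(r)}$. This function is nonincreasing and bounded by $B$, so $\sum_{k\le t}\mu(k)\ge\int_0^t\mu(r)\,dr-B$. On $\mathcal E$, therefore,
$$S_t\ge\int_0^t\mu(r)\,dr-\zeta',\qquad \zeta':=\zeta+B(\zeta/\mu_{\min}+2).\tag{EC.5}$$
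For large $L$ we have $\lambda\le2$. Thus $\zeta'=O(\sqrt{L\log L})$ with a constant that does not depend on $K'$. Choose $K'$ so that $\Delta\ge\zeta'+B+\log2$.

*Step 2: there is no fallback on $\mathcal E$.* Put $\bar t=\lambda n_1(a)\le N$. For an integer $t\le\bar t$, define $x$ by $\lambda n_1(x)=t$. Then $\int_0^t\mu(r)\,dr=\lambda x$. Since $\lambda a\ge a+\Delta$ and $\lambda b\ge b+\Delta$, inequality (EC.5) gives
$$u(S_t)+B\le\lambda(a-x),\qquad v(S_t)+B\le\lambda b.\tag{EC.6}$$
If the algorithm reaches step 2 at time $t$, Lemma 3 yields
$$V\big(u(S_t)+B,v(S_t)+B\big)\le\lambda V_1(x)\le\lambda\bar N-t<N-t-1.$$
So the fallback is not called.

At $t=\lfloor\bar t\rfloor$, we have $\lambda(a-x)=\int_t^{\bar t}\mu(r)\,dr\le B$. Then (EC.6) gives $u(S_t)\le0$. On $\mathcal E$, the algorithm therefore stops by time $\lfloor\bar t\rfloor$.

*Step 3: cost.* The sensing cost is at most the cost of the first $\lfloor\bar t\rfloor$ items of the unstopped process, plus $O(N)\mathbf 1_{\mathcal E^c}$. The last term has expectation $O(1)$. Items that follow the wrong schedule contribute $O(\zeta)$ in expectation.

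The correct schedule uses efficient plan $i$ at most $\lambda\tau_i(y_i-y_{i-1})+1$ times, at expected cost $\varphi_1(\tau_i)/\tau_i$ each. By Lemma 3,
$$\mathbb E_1C_{\rm sense}\le\lambda\Gamma_1^{\rm op}(\bar N)+O(\zeta)=\Gamma_1^{\rm op}(\bar N)+O(\Delta).$$

For the last assertion, let $\bar N$ minimize (8), which implies $\bar N=O(L)$. Combine the resulting upper bound with $C_M^*\le C_0^*$ and Theorem 1. ∎

### EC.2.4. Proof of Proposition 1

Take $h=1$. We first show that no maximizer in (6) equals $a$.

Given $A>0$, choose $s_0$ such that $(1-s)/\psi(s)\ge A$ on $(0,s_0]$. For these $s$, the expression in (4) at $(u,b)$ is at least $Au+V(0,b)$. For $s>s_0$, strict concavity of each informative $\psi_j$ gives $s/\psi(s)\ge s_0/\psi(s_0)>\tau_{0,1}$. Hence $V(u,b)\ge V(0,b)+Au$ for all small $u$. Taking $A>\tau$ excludes $x=a$.

By homogeneity, we can therefore choose a maximizer $x_q$ for $N_1(\tau_q)$ with $a-x_q=\Omega(L)$.

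Now let $\bar\mu=\sum_j\omega_j\mu_1^j$, and fix $\xi\in(0,1)$. Inequality (EC.1) and the bounded overshoot give
$$\mathbb E_1S_{\sigma_{\xi a}}=\xi a+O(1),\qquad \mathbb E_1\sigma_{\xi a}\le N-V_1(\xi a)+o(L).$$
Stationarity gives $\mathbb E_1S_{\sigma_{\xi a}}=\bar\mu\,\mathbb E_1\sigma_{\xi a}+o(L)$. Thus $\bar\mu>0$, and with $\bar\tau=1/\bar\mu$ we have $\mathbb E_1\sigma_{\xi a}=\bar\tau\xi a+o(L)$.

The vector $\bar\tau\omega$ is feasible for $\Gamma_1(1,\bar\tau)$. Since $\xi$ is arbitrary, we obtain
$$N\ge N_1(\bar\tau)-o(L),\qquad \mathbb E_1C_{\rm sense}\ge a\varphi_1(\bar\tau)-o(L).$$
The assumption on $N$ now forces $\tau_1\le\bar\tau<\tau_q$.

For $\tau_i>\bar\tau$, we have $N_1(\tau_i)-N_1(\bar\tau)\le x_i(\tau_i-\bar\tau)$, where $x_i\le a$ attains $N_1(\tau_i)$. Comparing (1) and (7) term by term gives
$$a\varphi_1(\bar\tau)-\Gamma_1^{\rm op}(N)\ge w_q(a-x_q)(\tau_q-\bar\tau)-o(L)=\Omega(L).\qquad∎$$

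### EC.2.5. Proof of Theorem 4

Add a free, uninformative experiment for the rounds after stopping, and set $B=\max_{j,y}|\ell_j(y)|$. The proofs of Lemmas 1–3 and Theorems 1–3 use the human–AI structure only to handle $M>0$. With $M=0$ they apply to the present menu as written.

Theorem 1 gives (i) and the lower bound in (ii). For the upper bound, apply Theorems 2 and 3 with $\bar N=(N-3)/\lambda$, which exceeds $V^*$ for large $L$. The algorithm then meets the deadline. Finally, $\Gamma_h^{\rm op}(\bar N)=\Gamma_h^{\rm op}(N)+O(\Delta)$, because (7) is Lipschitz in $N$. ∎

## EC.3. Additional Materials for Section 6

### EC.3.1. Proof of Proposition 2

Here $\psi$ is strictly concave. At $(a,b)$, the ratio in (4) diverges at both endpoints, so $s^*$ exists and is unique. By Danskin's theorem, $V_h'(0)=-1/D_h^*$. Since $V_h$ is concave,
$$N_h(\tau)=V^*\iff\tau\le1/D_h^*.\tag{EC.7}$$

(i) By (EC.7), $\Gamma_h^{\rm op}(V^*)=\kappa_hT_h$ for both $h$. Hence
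$$\mathrm{LB}^{\rm op}\le c_{\rm data}V^*+\max_h\kappa_hT_h\le\mathrm{LB}.$$
The reverse inequality always holds, because $N_h(\tau)>\tau T_h$.

(ii) Suppose the two bounds are equal, and let $N$ minimize (8). Then $N$ also attains $\mathrm{LB}$, and the two maxima over $h$ have a common value $m$ at $N$.

Let $h'$ be any index with $\Gamma_{h'}(T_{h'},N)=m$. For this index, (2) and (7) are equal at $N$. Since $N_{h'}(\tau)>\tau T_{h'}$, this forces
$$N\ge N_{h'}(\tau_{h',i})>\tau_{h',i}T_{h'}\qquad(i\ge2).$$
Thus $\Gamma_{h'}(T_{h'},\cdot)$ equals $\kappa_{h'}T_{h'}$ near $N$. It follows that $\max_h\Gamma_h(T_h,\cdot)$ is constant near $N$, and that $m=\max_h\kappa_hT_h$. Because $c_{\rm data}>0$, optimality forces $N=V^*$.

For the index $h$ in the statement, we now have $\Gamma_h^{\rm op}(V^*)\le\kappa_hT_h$. This gives $N_h(\tau_{h,q})=V^*$, by (7) if $q\ge2$ and by (5) if $q=1$. That contradicts (EC.7). ∎

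### EC.3.2. Proof of Theorem 5

*Step 1: a general upper bound.* Define
$$\gamma=\max_h\max_{0\le\xi\le1}\{\xi+V_h(\xi T_h)/V^*\}\in[1,2].$$
For $N\ge V^*$, we have $V_h(\xi T_h)\le(\gamma-\xi)V^*\le(\gamma-\xi)N$. Therefore
$$N_h(\tau)-\gamma N\le\max_{0\le\xi\le1}\xi(\tau T_h-N)=(\tau T_h-N)^+.$$
Hence $\Gamma_h^{\rm op}(\gamma N)\le\Gamma_h(T_h,N)$, and $\mathrm{LB}\le\mathrm{LB}^{\rm op}\le\gamma\,\mathrm{LB}$. This proves (i).

For the remaining parts, homogeneity lets us take $a=b=1$.

*Step 2: expensive humans.* Fix an informative judge and take $c_{\rm data}=1$. Let $c_{\rm AI}\to0$ and $c_{\rm H}\to\infty$. Eventually the AI-only plan is the cheapest efficient plan, so $\tau_{h,q}=1/I_h$ and $\kappa_h\to0$.

Positivity of $f_0$ and $f_1$ gives $I_h<J_h$, so $q\ge2$. The cost of every other informative plan diverges, so $w_{1,q}\to\infty$. Once $w_{1,q}\ge1$, formula (8) gives $\mathrm{LB}^{\rm op}\ge N_1(1/I_1)$. Also $\mathrm{LB}\le\max\{V^*,1/I_0,1/I_1\}+o(1)$. Thus
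$$\sup_{\rm costs}\frac{\mathrm{LB}^{\rm op}}{\mathrm{LB}}\ge\frac{N_1(1/I_1)}{\max\{V^*,1/I_0,1/I_1\}}.\tag{EC.8}$$

*Step 3: the constant 2.* Take $p_1=1-\eta$ and a binary judge that errs with probability $\eta$ on each label. First let $p_0\to0$. Then $J_0\to\log(1/\eta)$, and $\psi(s)\to s\log(1/\eta)$ for each $s<1$. Hence $\limsup V^*\le1/\log(1/\eta)$.

The probability of a positive report tends to $\eta$ under $H_0$, and it equals $1-2\eta(1-\eta)$ under $H_1$. Now let $\eta\to0$. The limiting values of $I_0$ and $I_1$ are both asymptotic to $\log(1/\eta)$.

Taking $x=1$ in (6) gives $N_1(1/I_1)\ge1/I_1+1/J_0$. The right side of (EC.8) is therefore at least $2-o(1)$. This proves (ii).

*Step 4: the constant 4/3.* Put
$$\Lambda=\log\frac{p_1(1-p_0)}{p_0(1-p_1)},\qquad J=\tfrac12p_0(1-p_0)\Lambda^2.$$
We have $-\psi''(s)=\vartheta_s(1-\vartheta_s)\Lambda^2$, where the tilted success probability $\vartheta_s$ lies in $[p_0,p_1]$. As $p_1\downarrow p_0$, this is $2J(1+o(1))$ uniformly in $s$. Since $\psi(0)=\psi(1)=0$, we obtain, uniformly,
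$$\psi(s)=(1+o(1))Js(1-s),\qquad V(u,v)=(1+o(1))\frac{(\sqrt u+\sqrt v)^2}{J}.$$
In particular, $J_h\sim J$, $V^*\sim4/J$, $s^*\to1/2$, and $D_h^*\sim J/2$.

The factor $\gamma$ does not depend on the judge or the costs, and
$$\gamma\to\max_{0\le\xi\le1}\Big\{\xi+\tfrac14\big(1+\sqrt{1-\xi}\big)^2\Big\}=\frac43,$$
with the maximum at $\xi=8/9$. This is the upper bound in (iii).

For the lower bound, take a judge that returns the true label with probability $1/4$ and a blank otherwise. It has $I_h=J_h/4$. Perturb it to be strictly positive while keeping $I_h\sim J/4$. Taking $x=8/9$ in (6) gives
$$N_1(1/I_1)\ge(1+o(1))\,\frac{32/9+16/9}{J}=(1+o(1))\,\frac{16}{3J}.$$
The denominator in (EC.8) is asymptotic to $4/J$, so the ratio is at least $4/3-o(1)$. This proves (iii). ∎
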